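\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\AF}{\mathcal{AF}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\N}{\mathcal{N}}

\title{Proving the Over-Smoothing Bound for Augmented Forman-Ricci Curvature using Node Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Message-passing Graph Neural Networks (GNNs) tend to give adjacent nodes similar features (\emph{over-smoothing}), and discrete curvature is often used to quantify this tendency. A theorem of Fesser and Weber bounds the feature difference across an edge with endpoint degrees $m\ge n$ by a constant times $2mn-3n+3-\AF_4$, where $\AF_4$ is the augmented Forman-Ricci curvature of the edge. Its proof measures the overlap of two neighborhoods and compares that overlap with the curvature. Here we prove the full theorem, with the same constant, without measuring the overlap. One count shows that the curvature expression is at least $2(m-1)$, and the two endpoints together receive at most $2(m-1)$ messages from the rest of the graph. The same count gives the accompanying multi-layer bound for regular graphs. In particular, both results follow from estimates that do not involve curvature.
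\end{abstract}

\section{Introduction}

Graph Neural Networks learn from relational data by repeatedly combining the features of each node with those of its neighbors. A side effect is that the features of nearby nodes can become hard to tell apart (\emph{over-smoothing}~\citep{li}). Discrete curvature offers a way to locate the edges on which this happens. \citet{nguyen} bounded the feature difference across an edge in terms of Ollivier's curvature. The main theorem of \citet[Theorem~3.2]{fw} is a corresponding bound for the augmented Forman-Ricci curvature $\AF_4$, which is computed from degrees, triangles and quadrangles.

Both arguments go through the overlap of the neighborhoods of the two endpoints. Fesser and Weber first reduce the feature difference to a sum over the symmetric difference of these neighborhoods. A lemma then expresses the size of that set through the number of triangles. Finally, separate estimates for triangles and for quadrangles are fed into a chain of inequalities that ends in $\AF_4$.

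We show that the overlap can be left out. Triangles and quadrangles through an edge compete for the same pairs of incident edges, so they can be counted together. This puts the curvature expression in the theorem above $2(m-1)$, where $m$ is the larger endpoint degree. The theorem is then an application of the triangle inequality. The symmetric difference, the lemma on its size and its comparison with $\AF_4$ all disappear (Table~\ref{tab:proofs}).

\begin{table}[t]
\centering
\small
\begin{tabular}{lcccc}
\hline
Proof & Messages cancelled & Overlap lemma & Cycle estimates & Constant\\
\hline
\citet{fw} & all shared ones & needed & two, then combined & $LMC$\\
\textbf{This paper} & those of the endpoints & not needed & one & $LMC$\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. The constants $L,M,C$ are those of Theorem~\ref{thm:main}.}
\label{tab:proofs}
\end{table}

\paragraph{Related Work.}
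The closest work is \citet{fw}, whose argument adapts Lemma~4.1 and Theorem~4.2 of \citet{nguyen}. We know of no other proof of their theorem. We keep the opening step of their proof, which removes the update function by its Lipschitz property. Comparing the number of short cycles through an edge with the number that its endpoint degrees allow is an old idea; it underlies the edge clustering coefficients of \citet{radicchi}. Our observation is that a comparison of this kind already implies the theorem. Curvature has also been used to study bottlenecks in GNNs (\emph{over-squashing})~\citep{topping,fw,taha}, and \citet{tori} question how informative such over-squashing bounds are on benchmark graphs.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the over-smoothing theorem of Fesser and Weber from one count and the triangle inequality. The whole proof consists of the two paragraphs in Appendices~\ref{app:gap} and~\ref{app:main}, and it uses no outside result.
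\item We recover their multi-layer bound for regular graphs, again without measuring any overlap.
\item Separately, we determine the exact maximum of $\AF_4$ for given degrees and the best constant in the theorem.
\end{itemize}

\section{Background and Notation}

Throughout, $G=(V,E)$ is a finite, simple, undirected and unweighted graph. We write $\N_u$ for the set of neighbors of $u$ and put $\tilde\N_u=\N_u\cup\{u\}$. The endpoints of an edge $(u,v)$ are named so that $m=\deg(u)\ge\deg(v)=n$.

\subsection{Message-Passing Graph Neural Networks}

A node $u$ carries a feature vector $\X_u^k$ at layer $k$. The next layer is given by
\begin{equation}\label{eq:update}
\X_u^{k+1}=\phi_k\Big(\bigoplus_{p\in\tilde\N_u}\psi_k(\X_p^k)\Big),
\end{equation}
where $\bigoplus$ is the sum or the mean. We call $\psi_k(\X_p^k)$ the \emph{message} of $p$. The letters $L,M,C$ denote positive constants.

\subsection{Augmented Forman-Ricci Curvature}

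Let $t$ and $q$ be the numbers of triangles and of quadrangles (cycles on four distinct nodes) that contain the edge $(u,v)$. The augmentations of the curvature of \citet{forman} used by \citet{fw} are
\begin{equation}
\AF_3(u,v)=4-m-n+3t,\qquad \AF_4(u,v)=4-m-n+3t+2q.
\end{equation}
Quadrangles may have chords. Counting only the chordless ones would lower $\AF_4$, so Theorems~\ref{thm:gap} and~\ref{thm:main} hold under that convention too. We abbreviate the expression in the over-smoothing theorem as
\begin{equation}\label{eq:gamma}
\Gamma(u,v):=2mn-3n+3-\AF_4(u,v)=(m-1)(2n+1)-(3t+2q).
\end{equation}

\section{Bounding Over-smoothing with $\AF_4$}

We begin with a bound on the curvature itself. \citet[Theorem~3.1]{fw} show that $\Gamma\ge0$. More is true, because each of the $m-1$ other edges at $u$ accounts for at most $2n-1$ of the quantity $3t+2q$, whereas \eqref{eq:gamma} allots it $2n+1$.

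\begin{theorem}\label{thm:gap}
Every edge $(u,v)$ satisfies $\Gamma(u,v)\ge 2(m-1)$.
\end{theorem}

\noindent The count is written out in Appendix~\ref{app:gap}.

\subsection{$\AF_4$ and a Single Layer}

The number $2(m-1)$ also bounds how many messages $u$ and $v$ together receive from nodes other than themselves. This gives the main theorem; see Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $(u,v)\in E$, and let $\bigoplus$ in \eqref{eq:update} be the sum. Fix a layer $k$ at which $\phi_k$ is $L$-Lipschitz, $|\psi_k(\mathbf x)|\le M|\mathbf x|$ for all $\mathbf x$, and $|\X_p^k|\le C$ for all $p\in\N_u\cup\N_v$. Then, with $H=LMC$,
\begin{equation}\label{eq:main}
\big|\X_u^{k+1}-\X_v^{k+1}\big|\le H\big(2mn-3n+3-\AF_4(u,v)\big).
\end{equation}
\end{theorem}

\noindent This is Theorem~3.2 of \citet{fw}, with the value of $H$ that their proof provides. Their statement also assumes $\AF_4(u,v)>0$ and $n>1$, neither of which is needed.

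\subsection{$\AF_4$ and Network Depth}

For many layers on a regular graph, Fesser and Weber pair off the nodes of the symmetric difference and run an induction along paths of length three. Theorem~\ref{thm:gap} lets us use instead the standard fact that averaging cannot increase the diameter of a set of vectors. We obtain their Proposition~3.3 in this way in Appendix~\ref{app:depth}.

\begin{proposition}\label{prop:depth}
Let $G$ be $n$-regular with $\AF_4\ge\delta$ on every edge, and let $\bigoplus$ be the mean. Suppose that every $\phi_k$ is $L$-Lipschitz, that every $\psi_k$ is linear with norm at most $M$, and that $|\X_p^0|\le C$ for all $p\in V$. Then, for every edge $(u,v)$ and every $k\ge1$,
\begin{equation}\label{eq:depth}
\big|\X_u^k-\X_v^k\big|\le\frac C3\left(\frac{3LM(2n^2-3n+3-\delta)}{n+1}\right)^k.
\end{equation}
If $G$ has diameter at most $D$, then $D$ times this bound holds for any two distinct nodes.
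\end{proposition}

\section{Discussion}

The proof clarifies what Theorem~\ref{thm:main} says. By Theorem~\ref{thm:gap}, the curvature reaches $2mn-3n+3$ only on an isolated edge. (For $n>1$, the equality case described in Appendix~A.1.1 of \citet{fw} asks for triangles together with $(m-1)(n-1)$ quadrangles, which cannot occur.) The right side of \eqref{eq:main} is never smaller than the degree bound $2(m-1)LMC$. Likewise, for $n\ge2$ the base of the power in \eqref{eq:depth} is at least $2LM$, while the proof gives the bound $2C(LM)^k$ on every graph.

This does not mean that $\AF_4$ is unrelated to smoothing. Combined with the overlap argument of Fesser and Weber, our count gives a bound proportional to $\Gamma-2(m-1)$, which vanishes on complete graphs. Appendix~\ref{app:sharp} proves this bound and shows that the best constant in \eqref{eq:main} is $\frac23LMC$.

\section{Limitations}

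The original proof is itself elementary; what we gain is the removal of its central step, the comparison of neighborhood overlap with curvature. That step remains useful for bounds that vanish on complete graphs, since degrees alone cannot force two features to agree. This applies to the $\AF_3$ analogues of the theorem. We include the single-layer ones in Appendix~\ref{app:af3} for completeness and claim no new method for them. We do not address the over-squashing results, the rewiring algorithm or the experiments of \citet{fw}.

\appendix
\section{Appendix}

\subsection{Proofs of the results in Section 3}

\subsubsection{Theorem \ref{thm:gap}}\label{app:gap}

\begin{proof}
Each triangle or quadrangle through $(u,v)$ uses exactly one of the $m-1$ other edges at $u$. Once that edge is fixed, the cycle is determined by its other edge at $v$. So there are at most $n-1$ such cycles, and at most one of them is a triangle. Together they contribute at most $2(n-1)+1$ to $3t+2q$. Hence $3t+2q\le(m-1)(2n-1)$, and \eqref{eq:gamma} gives $\Gamma(u,v)\ge2(m-1)$.
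\end{proof}

\subsubsection{Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The messages of $u$ and $v$ occur both in the sum at $u$ and in the sum at $v$, so they cancel in the difference. Each sum has at most $m-1$ further terms, each of norm at most $MC$. Since $\phi_k$ is $L$-Lipschitz, Theorem~\ref{thm:gap} gives
\[
\big|\X_u^{k+1}-\X_v^{k+1}\big|\le LMC\cdot2(m-1)\le LMC\cdot\Gamma(u,v).\qedhere
\]
\end{proof}

\subsubsection{Proposition \ref{prop:depth}}\label{app:depth}

\begin{proof}
Put $\rho=(2n^2-3n+3-\delta)/(n+1)$. By Theorem~\ref{thm:gap}, $\rho\ge2(n-1)/(n+1)$. If $n=1$, then $\rho\ge0$ and $\tilde\N_u=\tilde\N_v$, so \eqref{eq:depth} holds with left side zero. Now let $n\ge2$, so that $3\rho\ge2$.

Let $\omega_k=\max_{p,w\in V}|\X_p^k-\X_w^k|$. Any two messages at layer $k$ are within $M\omega_k$ of each other, and hence so are any two averages of messages. Thus $\omega_{k+1}\le LM\omega_k$, and $\omega_k\le2C(LM)^k$.

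On an edge $(u,v)$ the messages of the two endpoints cancel, so the means at $u$ and $v$ differ by $\frac{n-1}{n+1}$ times a difference of two averages of messages. For $k\ge1$ this gives
\[
\big|\X_u^k-\X_v^k\big|\le\frac{n-1}{n+1}\,LM\,\omega_{k-1}\le C\rho\,(LM)^k\le\frac C3\,(3\rho LM)^k,
\]
where the last step uses $3\rho\ge1$. Summing along a shortest path proves the final claim.
\end{proof}

\subsection{Further results}

Nothing in this subsection is used above. Here we do cancel all shared messages, following \citet{nguyen} and \citet{fw}. Write
\[
a=|\tilde\N_u\setminus\tilde\N_v|=m-1-t,\qquad b=|\tilde\N_v\setminus\tilde\N_u|=n-1-t,
\]
so that $0\le b\le a\le m-1$. Under the hypotheses of Theorem~\ref{thm:main}, only $a+b$ messages survive the cancellation. Therefore
\begin{equation}\label{eq:overlap}
\big|\X_u^{k+1}-\X_v^{k+1}\big|\le LMC\,(a+b).
\end{equation}

\subsubsection{Sharp forms of Theorems \ref{thm:gap} and \ref{thm:main}}\label{app:sharp}

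\begin{proposition}
(i) The largest possible value of $\AF_4$ on an edge with endpoint degrees $m\ge n$ is $2mn-3m-2n+5$.

\noindent(ii) Under the hypotheses of Theorem~\ref{thm:main},
\[
\big|\X_u^{k+1}-\X_v^{k+1}\big|\le2LMC\,\min\Big\{\Gamma(u,v)-2(m-1),\ \tfrac13\Gamma(u,v)\Big\}.
\]
No constant smaller than $H=\frac23LMC$ is valid in \eqref{eq:main}, even if $\AF_4(u,v)>0$ and $n>1$.
\end{proposition}

\begin{proof}
(i) The count in Appendix~\ref{app:gap} does not use $m\ge n$. Exchanging $u$ and $v$ gives $3t+2q\le(n-1)(2m-1)$, which is the stated upper bound. For equality, take a complete graph on $m$ nodes, one of which is $u$. Join a new node $v$ to $u$ and to $n-1$ of the others. Then $t=n-1$ and $q=(n-1)(m-2)$.

(ii) The same count gives $t+q\le(m-1)(n-1)$. By \eqref{eq:gamma},
\[
\Gamma(u,v)\ge3(m-1)-t=2(m-1)+a\ge3a.
\]
The inequality now follows from \eqref{eq:overlap} and $b\le a$.

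For optimality, take an edge of $K_{n,n}$ with $n\ge2$. Here $t=0$ and $q=(n-1)^2$, so $\AF_4=2(n^2-3n+3)>0$ and $\Gamma=3(n-1)$. Use scalar features equal to $C$ on one side and $-C$ on the other, with $\psi_k(x)=Mx$ and $\phi_k(x)=Lx$. The new features of the endpoints are $\pm(n-1)LMC$, and they differ by exactly $\frac23LMC\,\Gamma$.
\end{proof}

\subsubsection{Analogues of Theorem \ref{thm:main} for $\AF_3$}\label{app:af3}

\begin{proposition}
Let $\phi_k$, $\psi_k$ and the features be as in Theorem~\ref{thm:main}. Then
\[
\big|\X_u^{k+1}-\X_v^{k+1}\big|\le c\,LMC\,\big(n+1-\AF_3(u,v)\big),
\]
where $c=1$ for the sum and $c=2/(m+1)$ for the mean.
\end{proposition}

\begin{proof}
We have $n+1-\AF_3(u,v)=a+2b$, so \eqref{eq:overlap} settles the sum. For the mean, the uniform distributions on $\tilde\N_u$ and $\tilde\N_v$ have common mass $(t+2)/(m+1)$. Their $\ell^1$-distance is therefore $2a/(m+1)$, and the two means differ by at most $MC$ times this number. Applying $\phi_k$ finishes the proof.
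\end{proof}

\noindent Since $\AF_3(u,v)\le n+1\le m+1$, we have $2/(m+1)\le2/\AF_3(u,v)$ whenever $\AF_3(u,v)>0$. This recovers the bound for the mean in Appendix~A.2.2 of \citet{fw}.

\end{document}
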